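# A direct proof of uniform strong consistency of kernel regression estimates under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{(X_j,Y_j)\}$ be strictly stationary and strongly mixing, and let $r_n$ be the kernel estimate of $r(x)=\mathscr E[\phi(Y)\mid X=x]$, where $\phi$ may be unbounded. Roussas (1990) obtained almost sure rates for $r_n-r$, uniformly on a compact set where the density of $X$ is bounded away from zero. He assumed moment and Lipschitz conditions, together with conditions linking the bandwidth, the rate and the mixing coefficients. We give a short, self-contained proof of his theorem under the same hypotheses. The error is controlled through the sign of a single sum with negative mean. No consistency theorem for the density estimate, no coupling and no estimate of the variance of a dependent sum is needed.

*AMS Subject Classifications:* Primary 62G05; Secondary 62G08, 60F15.

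kernel regression \* strong mixing \* uniform strong consistency \* rates of convergence

## 1. Introduction

Let $Z_j=(X_j,Y_j)$, $j\ge1$, be a strictly stationary sequence with values in $\mathbb R^p\times\mathbb R^q$. The quantity to be estimated is $r(x)=\mathscr E[\phi(Y)\mid X=x]$, for a real Borel function $\phi$. Taking $X_j$ to consist of $p$ consecutive values of a time series, and $Y_j$ of later ones, gives the usual prediction problem.

Collomb and Härdle [3] studied this problem under uniform mixing. Roussas [14, Theorem 4.1] then proved uniform strong consistency of the kernel estimate, with rates, under strong mixing and the assumptions listed in Section 2. His proof splits the error into seven terms. It imports a blocking inequality from [7] and applies it to the numerator and to the denominator, the latter by way of the density estimation argument of [13].

Later work has sharper rates, under other assumptions, and rests on deeper tools. Hansen [4] combines Liebscher's coupling-based inequality [9] with variance bounds that require conditions on joint densities. The Bernstein inequalities of Merlevède, Peligrad and Rio [12] come from a Cantor-type construction. Recently, Lovas and Tukora [10] treated a median-of-means version of the estimate by means of an inequality of Rio.

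The purpose of this note is to prove Roussas's theorem without such tools. Two observations make this possible. First, his conditions on the tuning sequences force very fast mixing, and they leave a power of $n$ to spare. A crude tail bound, proved in a few lines, is therefore enough. Second, an upper bound on $r_n(x)-r(x)$ follows from the negativity of one sum, so the numerator and the denominator need not be studied separately.

The individual devices have precedents. Locating an estimate by the sign of its estimating function is standard for M-estimates; see Huber [5] and, for kernel methods, [3]. Conditioning on the past at lag $m$, which gives a martingale on each residue class modulo $m$, is used by Jiang [8], by Agarwal and Duchi [2], and by Abélès, Clerico and Neu [1]. Proposition 3.2 is a multiplicative form of that idea, and is closest to Jiang's inequality. The truncation is that of Mack and Silverman [11], as in [14], and the use of a finite net is classical. What is offered here is the reduction in Proposition 3.1 and the short proof that results.

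## 2. Notation and assumptions

Let $(X,Y)$ be distributed as $Z_1$, with density $f_{X,Y}$. Let $f$ be the density of $X$, and put $g=rf$. The norm on $\mathbb R^p$ is the maximum norm. For a kernel $K$ and a bandwidth $h=h_n$, write $K_h(u)=h^{-p}K(u/h)$ and

$$
\hat f_n(x)=\frac1n\sum_{j=1}^nK_h(x-X_j),\qquad
r_n(x)=\frac1{n\hat f_n(x)}\sum_{j=1}^n\phi(Y_j)K_h(x-X_j),
\tag{2.1}
$$

with $r_n(x)=0$ when $\hat f_n(x)=0$. Let $\mathscr F_a^b$ be the $\sigma$-field generated by $Z_j$, $a\le j\le b$.

**Definition 2.1.** The sequence is *strongly mixing* with coefficients $\phi_4(m)\downarrow0$ if

$$|P(A\cap A')-P(A)P(A')|\le\phi_4(m)$$

for all $k,m\ge1$, $A\in\mathscr F_1^k$ and $A'\in\mathscr F_{k+m}^\infty$.

The symbol $\phi_4$ and the numbering below follow [14]. The letter $C$ denotes positive constants which may change from line to line.

**Assumptions.**

(A1) $\{Z_j\}$ is strictly stationary.

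(A2) $\{Z_j\}$ is strongly mixing and $\sum_m\phi_4(m)<\infty$.

(A3) For positive integers $\alpha=\alpha(n)$ and $\mu=\lfloor n/(2\alpha)\rfloor$,
$$\limsup\,\bigl[1+6e^{1/2}\phi_4(\alpha)^{1/(\mu+1)}\bigr]^\mu<\infty .$$

(A4) (i) $h\downarrow0$, and $K$ is a bounded probability density. (ii) $\|x\|^pK(x)\to0$ as $\|x\|\to\infty$.

(A5) For some $s>1$: (i) $\mathscr E|\phi(Y)|^s<\infty$; (ii) $0<B_n\uparrow\infty$ and $\sum_nB_n^{-s}<\infty$; (iii) $\sup_x\int|\phi(y)|^sf_{X,Y}(x,y)\,dy<\infty$.

(A6) $K$ is Lipschitz and $\int\|x\|K(x)\,dx<\infty$.

(A7) $|f(x)-f(x')|+|g(x)-g(x')|\le C\|x-x'\|$ for all $x\in J$ and $x'\in\mathbb R^p$, with $J$ as in (A8).

(A8) $J\subset\mathbb R^p$ is compact and $\inf_Jf>0$.

In [14], (A7) also includes a pointwise Lipschitz condition off $J$, which will not be needed.

The rate is described by a sequence $\psi_n>0$. The conditions imposed on it in [14] involve the mesh $\delta_n$ of a partition of a fixed bounded interval, so that $\{\delta_n\}$ is bounded. They are

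$$\psi_nh\to0,\qquad \psi_nB_n^{1-s}\to0,\tag{2.2}$$

$$\psi_nB_n\delta_nh^{-(p+1)}\to0,\tag{2.3}$$

$$\sum_n\delta_n^{-p}\exp\bigl(-C\psi_n^{-2}nB_n^{-2}h^{2p}\bigr)<\infty,\qquad \liminf\frac{\psi_n}{\alpha h^p}>0.\tag{2.4}$$

It suffices here that the series converge for one $C>0$.

## 3. Preliminary results

Set $M_n=\psi_n(1+\psi_n)B_nh^{-p}$. The first result extracts all that will be used of (A3) and (2.4).

**Proposition 3.1.** *Under* (A2), (A3), (A4)(i), (A5)(ii) *and* (2.4),

$$
M_n=O(n^{1-3\gamma})\ \text{ for some }\gamma>0,\qquad \phi_4(m)=O(m^{-k})\ \text{ for every }k.
\tag{3.1}
$$

**Proof.** The terms of the series in (2.4) tend to zero and $\delta_n$ is bounded, so $\psi_nB_n=o(n^{1/2}h^p)$. Also, $nB_n^{-s}\le\sum_{j\le n}B_j^{-s}\le C$. Hence

$$
M_n=\frac{\psi_nB_n}{h^p}+\frac{(\psi_nB_n)^2}{h^pB_n}=o\bigl(n^{1/2}+n^{1-1/s}\bigr),
$$

and one may take $3\gamma=\min(1/2,1/s)$.

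Next, (2.4) gives $\alpha\le C\psi_nh^{-p}=o(n^{1/2})$. Take $n=m^2$ with $m$ large. Then $2\alpha\le m$, and so $\mu\ge m$. Since $(1+t)^\mu\ge\mu t$ for $t\ge0$, (A3) yields $\phi_4(\alpha)^{1/(\mu+1)}\le C/\mu$. Thus

$$\phi_4(m)\le\phi_4(\alpha)\le(C/\mu)^{\mu+1}\le(C/m)^m.\qquad\square\tag{3.2}$$

The dependence between the observations enters only through the following bound.

**Proposition 3.2.** *Let $\{Z_j\}$ be strictly stationary and strongly mixing, and let $\xi_j=w(Z_j)$, where $w\le1$ is a bounded Borel function. If $\mathscr Ee^{\xi_1}\le1-3d$ for some $d>0$, then, for all integers $n,m\ge1$,*

$$
P\Bigl[\sum_{j=1}^n\xi_j\ge-nd\Bigr]\le me^{-nd/m}+\frac{e\,\phi_4(m)}d .
$$

**Proof.** Put $a_j=\mathscr E[e^{\xi_j}\mid\mathscr F_1^{j-m}]$, the $\sigma$-field being trivial for $j\le m$, and put $L_j=e^{\xi_j}/a_j$. Since $\log a_j\le a_j-1$ and $\mathscr Ea_j\le1-3d$,

$$\xi_j\le\log L_j+(a_j-\mathscr Ea_j)^+-3d.$$

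The event in question therefore requires that $\sum_j\log L_j\ge nd$ or that $\sum_j(a_j-\mathscr Ea_j)^+\ge nd$.

In the first case, the product of the $L_j$ over one of the $m$ residue classes modulo $m$ is at least $e^{nd/m}$. Each such product has mean one, by successive conditioning, because $\mathscr E[L_j\mid\mathscr F_1^{j-m}]=1$. By Markov's inequality, this case has probability at most $me^{-nd/m}$.

For the second case, let $A=\{a_j>\mathscr Ea_j\}\in\mathscr F_1^{j-m}$. Then

$$
\mathscr E(a_j-\mathscr Ea_j)^+=\operatorname{Cov}(I_A,e^{\xi_j})
=\int_0^e\bigl[P(A\cap\{e^{\xi_j}>u\})-P(A)P(e^{\xi_j}>u)\bigr]\,du\le e\,\phi_4(m).
$$

By Markov's inequality again, this case has probability at most $e\,\phi_4(m)/d$. $\square$

Now fix $\varepsilon>0$. Let $\phi^B=\phi\,I_{\{|\phi|\le B_n\}}$, and define

$$
V_{nj}(x)=\bigl\{\psi_n[\phi^B(Y_j)-r(x)]-\varepsilon\bigr\}K_h(x-X_j),\qquad
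\bar V_n(x)=\frac1n\sum_{j=1}^nV_{nj}(x).
$$

**Proposition 3.3.** *Assume* (A1), (A4)(i), (A5)–(A8), (2.2) *and* (3.1). *Then, with $N=\{n:2\psi_nB_n>\varepsilon\}$,*

$$\sum_{n\in N}P\Bigl[\max_{x\in J}\bar V_n(x)\ge0\Bigr]<\infty .$$

**Proof.** Throughout, $n\in N$ is large and all estimates are uniform over $J$. Constants may depend on $\varepsilon$.

By (A7) and (A8), $f$ and $r=g/f$ are bounded and Lipschitz on $J$. Since $n\in N$, the factor in braces in $V_{nj}$ is at most $C\psi_nB_n$ in absolute value, and $h^{-1}\le h^{-p}\le CM_n$. As $K$ is bounded and Lipschitz, it follows that, for $x,x'\in J$,

$$|V_{nj}(x)|\le C\psi_nB_nh^{-p}\le CM_n,\tag{3.3}$$

$$|V_{nj}(x)-V_{nj}(x')|\le C\psi_nB_nh^{-p-1}\|x-x'\|\le CM_n^2\|x-x'\|.\tag{3.4}$$

The substitution $t=x-hu$, together with (A6), (A7) and (A5)(iii), gives

$$
\begin{gathered}
\mathscr EK_h(x-X)=f(x)+O(h),\qquad \mathscr E[\phi(Y)K_h(x-X)]=r(x)f(x)+O(h),\\
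\mathscr E[|\phi(Y)|^sK_h(x-X)]\le C .
\end{gathered}
$$

Since $|\phi-\phi^B|\le B_n^{1-s}|\phi|^s$, these relations and (2.2) imply

$$\mathscr EV_{n1}(x)=-\varepsilon f(x)+O(h+\psi_nh+\psi_nB_n^{1-s})=-\varepsilon f(x)+o(1).$$

Since $|\phi^B|\le1+|\phi|^s$, they also imply $\mathscr E|V_{n1}(x)|\le C(1+\psi_n)$. By the first inequality in (3.3), therefore, $\mathscr EV_{n1}^2(x)\le CM_n$.

Take $\lambda=n^{2\gamma-1}$ and $c=\frac14\varepsilon\inf_Jf$. By (3.1), $\lambda M_n\to0$, so that $|\lambda V_{nj}(x)|\le1$. The inequality $e^u\le1+u+u^2$, valid for $|u|\le1$, gives

$$\mathscr Ee^{\lambda V_{n1}(x)}\le1-\lambda[\varepsilon f(x)+o(1)]+C\lambda^2M_n\le1-3c\lambda .$$

Apply Proposition 3.2 with $\xi_j=\lambda V_{nj}(x)$, $d=c\lambda$ and $m=\lceil n^\gamma\rceil$. By (3.1),

$$P[\bar V_n(x)\ge-c]\le m\exp(-cn^{2\gamma}/m)+Cn\,\phi_4(m)=O(n^{-2p-2}).\tag{3.5}$$

Finally, choose $O(n^{2p})$ points of $J$ so that every point of $J$ lies within $n^{-2}$ of one of them. By (3.4), moving to the nearest chosen point changes $\bar V_n$ by at most $CM_n^2n^{-2}=o(1)$. Thus $\max_J\bar V_n\ge0$ forces $\bar V_n\ge-c$ at a chosen point. By (3.5), this has probability $O(n^{-2})$. $\square$

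## 4. The main result and some remarks

The first assertion below is Theorem 4.1 of [14]. The second records what the proof uses.

**Theorem 4.1.** *Under* (A1)–(A8) *and* (2.2)–(2.4),

$$\sup_{x\in J}\psi_n|r_n(x)-r(x)|\to0\quad a.s.$$

*The same conclusion holds under* (A1), (A4)(i), (A5)–(A8), (2.2) *and* (3.1).

**Proof.** By Proposition 3.1, it suffices to prove the second assertion. By (A5),

$$\sum_jP[|\phi(Y_j)|>B_j]\le\mathscr E|\phi(Y)|^s\sum_jB_j^{-s}<\infty .$$

Since $B_n\uparrow\infty$, the Borel–Cantelli lemma shows that, almost surely, $\max_{j\le n}|\phi(Y_j)|\le B_n$ for all large $n$. For such $n$, the truncation has no effect on the sample. Moreover $|r_n|\le B_n$, because $r_n(x)$ is either zero or a weighted average of the $\phi(Y_j)$.

Fix $\varepsilon>0$, and let $n$ be so large that also $\sup_J|r|\le B_n$. If $n\notin N$, then $\psi_n|r_n-r|\le2\psi_nB_n\le\varepsilon$ on $J$. If $n\in N$, use the identity

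$$\bar V_n(x)=\hat f_n(x)\bigl\{\psi_n[r_n(x)-r(x)]-\varepsilon\bigr\}.\tag{4.1}$$

By Proposition 3.3 and the Borel–Cantelli lemma, almost surely the left side is negative throughout $J$ for all large $n\in N$. Since $\hat f_n\ge0$, the factor in braces is then negative too.

In both cases, $\psi_n(r_n-r)\le\varepsilon$ on $J$ for all large $n$, almost surely. Replacing $\phi$ by $-\phi$ preserves the assumptions and gives the same bound for $\psi_n(r-r_n)$. Let $\varepsilon\to0$ along a sequence. $\square$

**Remark 4.1.** No lower bound on $\psi_n$ was assumed. In the usual case $\liminf\psi_n>0$, the set $N$ contains all large $n$. Then (4.1) also shows that, almost surely, $\hat f_n>0$ on $J$ for all large $n$, so the convention following (2.1) plays no role.

**Remark 4.2.** By (3.2), the hypotheses of [14] force the mixing coefficients to decay faster than any geometric sequence. They therefore exclude a stationary Gaussian first-order autoregression $\{X_j\}$ with coefficient $\rho\ne0$. Indeed, in the centred case, the events $\{X_1>0\}$ and $\{X_{m+1}>0\}$ give $\phi_4(m)\ge|\arcsin\rho^m|/(2\pi)$. Condition (3.1) admits every geometric mixing rate.

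**Remark 4.3.** Let $h=n^{-\theta}$, $B_n=n^b$ and $\psi_n=n^a$, with positive exponents. Conditions (A5)(ii) and (2.2) read $bs>1$ and $a<\min\{\theta,b(s-1)\}$. Condition (2.4) requires $a+b+\theta p<\frac12$, whereas the first part of (3.1) requires only $2a+b+\theta p<1$. No improvement on the rates in later work such as [4] is claimed.

**Remark 4.4.** Like the theorem in [14], Theorem 4.1 is stated for strong mixing. It applies to $\psi$-, $\phi$- and $\rho$-mixing sequences whenever their strong mixing coefficients satisfy its hypotheses. The variants with a modified (A3), indicated in [14, Remark 4.3], are separate statements and are not treated here. The covariance bound in the proof of Proposition 3.2 is a special case of the classical one for bounded mixing variables; see [6].
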